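\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}_n}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of asymptotic normality for estimators of the volume under the ROC surface with nonignorable verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the four estimators of the volume under the ROC surface (VUS) introduced by \citet{tac} are consistent and asymptotically normal, with the variance stated by those authors. The VUS estimate and the fitted model parameters form a fixed point of one map, which is almost constant near the true value. Existence, consistency and the limit law all follow from this fact. No stochastic equicontinuity, separate consistency argument or prior theorem on mean score estimators is needed, and the three high-level conditions of the original theorem are removed.
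\end{abstract}

\noindent{\small\textsc{Key words:} Contraction; Mean score equation; Nonignorable missingness; ROC surface; Verification bias.}

\section{Introduction and background}

When a disease has three ordered stages, the ability of a diagnostic test to separate them is commonly summarised by the volume under the receiver operating characteristic (ROC) surface, or VUS \citep{scu}. Its estimation calls for the true stage of each subject, which many studies ascertain for only part of the sample. If selection for verification depends on the stage itself, the missingness is nonignorable, and the resulting bias must be corrected through a model. For two classes, such corrections are studied by \citet{liu} and \citet{hu}, among others. For three classes, \citet{toduc} use a full likelihood, whereas \citet{tac} combine a mean score equation with a disease model for the verified subjects alone.

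Let $T$ be the test result, $A$ a vector of covariates and $\mathcal D=(D_1,D_2,D_3)^\top$ the vector of class indicators. Put $V=1$ if $\mathcal D$ is observed and $V=0$ otherwise. Write $O_i=(T_i,A_i,\mathcal D_i,V_i)$ for subject $i$, $\theta_k=\Pr(D_k=1)$ and $\theta=\theta_1\theta_2\theta_3$. The true VUS is \citep{nak}
\begin{equation}\label{vus}
\mu_0=\E(\I_{i\ell r}D_{1i}D_{2\ell}D_{3r})/\theta,
\end{equation}
where $i,\ell,r$ are distinct and
\[
\I_{i\ell r}=\I(T_i<T_\ell<T_r)+\tfrac12\I(T_i<T_\ell=T_r)+\tfrac12\I(T_i=T_\ell<T_r)+\tfrac16\I(T_i=T_\ell=T_r).
\]

\citet{tac} estimate $\mu_0$ by full imputation (FI), mean score imputation (MSI), inverse probability weighting (IPW) and a pseudo doubly robust (PDR) method. Their Theorem 3.1 states that all four estimators are consistent and asymptotically normal. Its proof, given as a sketch, rests on three separate analyses. Firstly, an expansion of the fitted model parameters is imported from Theorem 1 of \citet{rid}. Secondly, consistency of the VUS estimators is referred to the proof of Theorem 1 of \citet{toduc}. Finally, normality is derived along the proof of Theorem 2 of that paper. The last two steps work under high-level conditions, labelled (C1)--(C3), which include stochastic equicontinuity of a U-process and two uniform laws of large numbers.

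Here we replace the three analyses by a single contraction argument, which does not use (C1)--(C3). Its ingredients are classical. Joint U-statistic equations for a target and its nuisance parameters are used by \citet{kow} and, for a Mann--Whitney parameter, by \citet{chen}; see also \citet{ran} on estimated parameters. The local construction of a root goes back to \citet{fou}, and its contraction form can be found in \citet{jac} and \citet{cui}. The projection in Appendix~\ref{app:C} is due to \citet{hoe}. The identities in Appendix~\ref{app:A} are known as well \citep{liu,kim,toduc}. What we add is their combination with the bounds of Appendix~\ref{app:B}. These show that the logistic form of the models, with the positivity and moment conditions already assumed by \citet{tac}, supplies all the regularity required.

Section~\ref{sec:2} recalls the estimators and introduces the map. Section~\ref{sec:3} states and proves the theorem, and Section~\ref{sec:4} concludes. Three elementary lemmas are proved in the appendices.

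\section{The proposal}\label{sec:2}

Split the covariates as $A=(A_1^\top,A_2^\top)^\top$, where $A_2$ is the instrumental variable, and set
\[
X=(1,T,A^\top)^\top,\qquad Z=(1,T,A_1^\top,D_1,D_2)^\top.
\]
The verification model and the conditional disease model are
\begin{align}
\Pr(V=1\mid X,\mathcal D)&=\pi=\frac1{1+e^{-\gamma^\top Z}},\label{ver}\\
\Pr(D_k=1\mid X,V=1)&=\rho_{k(1)}=\frac{\exp(X^\top\eta^{(k)})}{\sum_{j=1}^3\exp(X^\top\eta^{(j)})},\qquad \eta^{(3)}=0.\label{dis}
\end{align}
We collect the parameters in the column vectors $\eta=(\eta^{(1)},\eta^{(2)})$ and $\xi=(\eta,\gamma)$. Let $\lambda_1,\lambda_2$ be the coefficients of $D_1,D_2$ in $\gamma$, put $\lambda_3=0$, and define
\begin{equation}\label{tilt}
\rho_{k(0)}=\frac{\rho_{k(1)}e^{-\lambda_k}}{\sum_{j=1}^3\rho_{j(1)}e^{-\lambda_j}}.
\end{equation}
The four methods replace $D_k$ by the following functions of $\xi$:
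\begin{align*}
D_{k,\mathrm{FI}}&=V\rho_{k(1)}+(1-V)\rho_{k(0)},&
D_{k,\mathrm{IPW}}&=VD_k/\pi,\\
D_{k,\mathrm{MSI}}&=VD_k+(1-V)\rho_{k(0)},&
D_{k,\mathrm{PDR}}&=VD_k/\pi-(V/\pi-1)\rho_{k(0)}.
\end{align*}
A star will denote any one of them.

Let $Z^{(k)}$ and $\pi^{(k)}$ be the values taken by $Z$ and $\pi$ when the subject is placed in class $k$, and let $h_k=(V-\pi^{(k)})Z^{(k)}$. The disease score, the mean score and their concatenation are
\[
u=\begin{pmatrix}(D_1-\rho_{1(1)})X\\(D_2-\rho_{2(1)})X\end{pmatrix},\qquad
s=\sum_{k=1}^3D_{k,\mathrm{MSI}}\,h_k,\qquad
\psi=\begin{pmatrix}Vu\\ s\end{pmatrix}.
\]
The estimate $\widehat\xi=(\widehat\eta,\widehat\gamma)$ of \citet{tac} is the solution of
\begin{equation}\label{score}
\sum_{i=1}^n\psi_i(\xi)=0.
\end{equation}
For $f_{i\ell r}=f(O_i,O_\ell,O_r)$, let $\U f$ be the average over the $n(n-1)(n-2)$ ordered triplets of distinct indices. The VUS estimators are then
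\begin{equation}\label{est}
\widetilde\mu_*=\frac{\U\{\I_{i\ell r}D_{1i,*}D_{2\ell,*}D_{3r,*}\}}{\U\{D_{1i,*}D_{2\ell,*}D_{3r,*}\}}\bigg|_{\xi=\widehat\xi}.
\end{equation}

We treat (\ref{score}) and (\ref{est}) together, as one equation $\U\Psi(\tau)=0$ in $\tau=(\xi,\mu)$, where
\[
\Psi_{i\ell r}(\tau)=\begin{pmatrix}\psi_i(\xi)\\ G_{i\ell r,*}(\tau)\end{pmatrix},\qquad
G_{i\ell r,*}(\tau)=D_{1i,*}D_{2\ell,*}D_{3r,*}\,(\I_{i\ell r}-\mu).
\]
The discontinuous factor $\I_{i\ell r}$ contains no parameter, so $\Psi$ is smooth in $\tau$. Let a dot denote the derivative with respect to the parameters, let $\tau_0=(\xi_0,\mu_0)$ be the true value, and put $J=-\E\dot\Psi(\tau_0)$. When $J$ is invertible, the roots of $\U\Psi$ are the fixed points of
\begin{equation}\label{map}
\Phi_n(\tau)=\tau+J^{-1}\U\Psi(\tau).
\end{equation}
By the choice of $J$, the derivative of $\Phi_n$ is small near $\tau_0$. The fixed point is therefore $\Phi_n(\tau_0)$ up to a negligible error, and $\Phi_n(\tau_0)$ involves no estimated quantity. The next section makes this precise.

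\section{Asymptotic behaviour}\label{sec:3}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Our conditions are:
\begin{enumerate}[({A}1)]
\item the $O_i$ are independent and identically distributed, and (\ref{ver})--(\ref{dis}) hold at an interior point $\xi_0=(\eta_0,\gamma_0)$ of the parameter space;
\item for each $\gamma$ near $\gamma_0$, $\pi$ is almost surely bounded below by a positive constant;
\item $\E\{V|u(\eta_0)|^2\}$ and $\E(VH)$ are finite, where $H=\sup_{\eta\in N}|\dot u(\eta)|$ for some neighbourhood $N$ of $\eta_0$.
\end{enumerate}
These are contained in the model assumptions and in conditions (D2), (D3), (D5) and (D9) of \citet{tac}. By Lemma~\ref{lem:B}, the quantities
\[
\mathcal I=-\E\dot\psi(\xi_0)=\begin{pmatrix}\mathcal I_\eta&0\\ \mathcal I_{s,\eta}&\mathcal I_{s,\gamma}\end{pmatrix},\qquad
\dot e_*=\frac{\partial\,\E G_{i\ell r,*}(\xi,\mu_0)}{\partial\xi^\top}\bigg|_{\xi=\xi_0}
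\]
exist, and the last derivative may be taken under the expectation. As in the original statement, whose variance formula contains $\mathcal I^{-1}$, the matrix $\mathcal I$ is taken to be invertible.\footnote{Here $\mathcal I_\eta=-\E\{V\dot u(\eta_0)\}$. The factor $V$ is absent from the printed definition in \citet{tac}, but appears in their estimating function and in their variance estimator.}

\begin{theorem}\label{thm}
Assume (A1)--(A3) and let $\mathcal I$ be invertible. There is $\varepsilon>0$ such that, with probability tending to one, (\ref{score}) has exactly one solution with $|\widehat\gamma-\gamma_0|\le\varepsilon$, and the denominator in (\ref{est}) does not vanish there. For each of FI, MSI, IPW and PDR, the resulting $\widetilde\mu_*$ is consistent, and
\[
\sqrt n(\widetilde\mu_*-\mu_0)\stackrel d\longrightarrow\mathcal N(0,\sigma_*^2),\qquad
\sigma_*^2=\frac{\Var(\Lambda_{i,*}+Q_{i,*})}{(\theta_1\theta_2\theta_3)^2},
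\]
where
\[
\Lambda_{i,*}=\E\{G_{i\ell r,*}(\tau_0)+G_{\ell ir,*}(\tau_0)+G_{\ell ri,*}(\tau_0)\mid O_i\},\qquad
Q_{i,*}=\dot e_*\,\mathcal I^{-1}\psi_i(\xi_0).
\]
\end{theorem}

\begin{proof}
We first evaluate $\Phi_n$ at $\tau_0$. Lemma~\ref{lem:A} gives $\E(\partial G_{i\ell r,*}/\partial\mu)=-\theta$ at $\tau_0$, and $\theta>0$ because $\theta_k\ge\E(V\rho_{k(1)})>0$. Hence
\[
J=\begin{pmatrix}\mathcal I&0\\-\dot e_*&\theta\end{pmatrix},\qquad
J^{-1}=\begin{pmatrix}\mathcal I^{-1}&0\\ \dot e_*\mathcal I^{-1}/\theta&1/\theta\end{pmatrix}.
\]
By Lemmas~\ref{lem:A} and~\ref{lem:B}, $\Psi(\tau_0)$ is centred and square integrable. Lemma~\ref{lem:C} then yields
\begin{equation}\label{delta}
\Delta_n:=\Phi_n(\tau_0)-\tau_0
=\frac1n\sum_{i=1}^n\begin{pmatrix}\mathcal I^{-1}\psi_i(\xi_0)\\(\Lambda_{i,*}+Q_{i,*})/\theta\end{pmatrix}+O_p(n^{-1}).
\end{equation}
The summands are independent copies of a centred vector with finite variance, so $\Delta_n=O_p(n^{-1/2})$.

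Next we bound the derivative of $\Phi_n$. Let $B_\delta$ be the closed ball of radius $\delta$ about $\tau_0$, and put
\[
L_n(\delta)=\sup_{\tau\in B_\delta}|\dot\Phi_n(\tau)|,\qquad
\omega_\delta=\sup_{\tau\in B_\delta}|\dot\Psi(\tau)-\dot\Psi(\tau_0)|.
\]
By Lemma~\ref{lem:B} and dominated convergence, $\E\omega_\delta\to0$ as $\delta\downarrow0$. Since $\dot\Phi_n=J^{-1}(J+\U\dot\Psi)$, Lemma~\ref{lem:C} gives, for each small $\delta$,
\begin{equation}\label{lip}
L_n(\delta)\le|J^{-1}|\,\bigl\{|J+\U\dot\Psi(\tau_0)|+\U\omega_\delta\bigr\}\stackrel p\longrightarrow|J^{-1}|\,\E\omega_\delta.
\end{equation}

Fix a small $\delta$ for which this limit is below $1/2$. From now on we work on the event where $L_n(\delta)\le1/2$ and $|\Delta_n|\le\delta/4$, whose probability tends to one. There $\Phi_n$ is $\frac12$-Lipschitz on $B_\delta$, so
\[
|\Phi_n(\tau)-\tau_0|\le|\Delta_n|+\tfrac12|\tau-\tau_0|,\qquad \tau\in B_\delta.
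\]
Thus $\Phi_n$ is a contraction of $B_\delta$ into itself, and its fixed point $\widehat\tau=(\widehat\xi,\widehat\mu)$ satisfies $|\widehat\tau-\tau_0|\le2|\Delta_n|\le\delta/2$. Consequently,
\begin{equation}\label{key}
|\widehat\tau-\tau_0-\Delta_n|=|\Phi_n(\widehat\tau)-\Phi_n(\tau_0)|\le2|\Delta_n|\,L_n(2|\Delta_n|)=o_p(n^{-1/2}).
\end{equation}
The last step holds because $L_n$ is nondecreasing, $\Delta_n\to0$ in probability, and the limit in (\ref{lip}) can be made arbitrarily small. The last coordinates of (\ref{delta}) and (\ref{key}) give
\[
\sqrt n(\widehat\mu-\mu_0)=\frac1{\theta\sqrt n}\sum_{i=1}^n(\Lambda_{i,*}+Q_{i,*})+o_p(1).
\]
By the central limit theorem, $\widehat\mu$ has the stated limit law and, in particular, is consistent.

It remains to identify $\widehat\tau$ with the estimator in the statement. The matrix $\U\dot\Psi(\widehat\tau)=J\{\dot\Phi_n(\widehat\tau)-\mathrm{Id}\}$ is invertible and block triangular in $(\eta,\gamma,\mu)$, so its diagonal blocks are invertible. The last block is minus the denominator in (\ref{est}). That denominator is therefore nonzero, and $\widehat\mu=\widetilde\mu_*$. The first block is $1/n$ times the Hessian of the concave log-likelihood of (\ref{dis}), so $\widehat\eta$ is the only zero of $\sum_iV_iu_i$. Any solution of (\ref{score}) with $|\gamma-\gamma_0|\le\varepsilon:=\delta/2$ thus lies within $\delta$ of $\xi_0$. It is a fixed point of the $\xi$-component of $\Phi_n$, which does not involve $\mu$ and is $\frac12$-Lipschitz there. Hence it equals $\widehat\xi$.
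\end{proof}

The variance is that of \citet[Theorem 3.1]{tac}. Their $\Lambda_{i,*}$ is half of a sum over six permutations, in which each of our three terms occurs twice.

The estimator is also theirs. They refer to \emph{the} solution of (\ref{score}), and when the solution is unique it is the one above. When there are several, a choice is needed before $\widetilde\mu_*$ is defined. Their argument starts from the consistency of $\widehat\gamma$, and every consistent choice coincides with the solution in Theorem~\ref{thm} with probability tending to one. Their condition (D6), which postulates a consistent maximum likelihood estimator $\widehat\gamma_n$, always provides such a choice. Indeed, the solution nearest to $\widehat\gamma_n$ is within $|\widehat\gamma_n-\widehat\gamma|=o_p(1)$ of it.

\section{Conclusion}\label{sec:4}

The large-sample behaviour of the four VUS estimators reduces to inequality (\ref{key}). Its last coordinate gives the theorem of \citet{tac}, without conditions (C1)--(C3). Its other coordinates give the expansion of $(\widehat\eta,\widehat\gamma)$ that was previously taken from \citet{rid}.

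Conditions (A2) and (A3) serve only to provide integrable bounds, and other conditions can do the same. For instance, both may be dropped if $\E e^{t|X|}<\infty$ for all $t$, because near $\xi_0$ the functions $D_{k,*}$, $h_k$, $u$ and their derivatives are bounded by $Ce^{C|X|}$ for a constant $C$. The theorem thus extends to jointly normal test results and covariates, which (A2) excludes.

\appendix

\section{Conditional expectations at the true parameter}\label{app:A}

\begin{lemma}\label{lem:A}
At the true parameter, $\E(D_{k,*}\mid X)=\E(D_k\mid X)$ and $\E\Psi(\tau_0)=0$.
\end{lemma}

\begin{proof}
All the variables below are integrable by the bounds of Appendix~\ref{app:B}, which do not use this lemma. By (\ref{ver}),
\[
\Pr(V=0,D_k=1\mid X)=e^{-\gamma_0^\top Z^{(k)}}\Pr(V=1,D_k=1\mid X).
\]
As a function of $k$, the right side is proportional to $\rho_{k(1)}e^{-\lambda_k}$. Hence $\rho_{k(0)}=\Pr(D_k=1\mid X,V=0)$, and
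\begin{align*}
D_{k,\mathrm{FI}}&=\E(D_k\mid X,V),&
D_{k,\mathrm{IPW}}&=D_k+(V/\pi-1)D_k,\\
D_{k,\mathrm{MSI}}&=\E(D_k\mid X,V,V\mathcal D),&
D_{k,\mathrm{PDR}}&=D_k+(V/\pi-1)(D_k-\rho_{k(0)}).
\end{align*}
Since $\E(V/\pi-1\mid X,\mathcal D)=0$, the first claim follows. Conditioning on $X_i,X_\ell,X_r$ and using (\ref{vus}), we obtain
\[
\E G_{i\ell r,*}(\tau_0)=\E\{D_{1i}D_{2\ell}D_{3r}(\I_{i\ell r}-\mu_0)\}=0.
\]
Next, $s$ is the conditional expectation of $\sum_kD_kh_k=(V-\pi)Z$ given $(X,V,V\mathcal D)$, so $\E s=0$ by (\ref{ver}). Finally, $\E(Vu)=0$ by (\ref{dis}).
\end{proof}

\section{Bounds for the estimating function}\label{app:B}

\begin{lemma}\label{lem:B}
Under (A1)--(A3), $\E|\Psi(\tau_0)|^2<\infty$, and $\E\sup_{|\tau-\tau_0|\le b}|\dot\Psi(\tau)|<\infty$ for some $b>0$.
\end{lemma}

For bounded $X$ this is immediate from smoothness. The following argument avoids any further assumption on $X$.

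\begin{proof}
The constant $C$ may change from line to line. All bounds hold almost surely, uniformly on a small ball about $\tau_0$.

Apply (A2) at the finitely many points obtained by changing one coordinate of $\gamma_0$ by $\pm a$, with $a>0$ small. This gives $\gamma_0^\top Z\ge a\max_j|Z_j|-C$. Since $|Z^{(k)}-Z|\le\sqrt2$, there is $c>0$ such that $\gamma^\top Z^{(k)}\ge c|Z^{(k)}|-C$ for all $\gamma$ near $\gamma_0$. Therefore
\[
1-\pi^{(k)}\le1/\pi^{(k)}-1=e^{-\gamma^\top Z^{(k)}}\le C/|Z^{(k)}|^2.
\]
As $|Z^{(k)}|\ge1$, it follows that $1/\pi$, its derivative $-e^{-\gamma^\top Z}Z^\top$, and $\dot h_k=-\pi^{(k)}(1-\pi^{(k)})Z^{(k)}Z^{(k)\top}$ are bounded. Moreover,
\[
|h_k|\le K:=C+(1-V)|Z|,
\]
and $\E K^2<\infty$ because $\E\{(1-V)|Z|^2\}=\E[\{1-\pi(\gamma_0)\}|Z|^2]\le C$. We also have $|h_k|\le|Z^{(k)}|\le2|X|$.

The two blocks of $\dot u$ are $-X\dot\rho_{1(1)}$ and $-X\dot\rho_{2(1)}$. So $H$ is a function of $X$, and $|\dot\rho_{k(1)}|\le2H/|X|$ for $k=1,2,3$. From $\E\{\pi(\gamma_0)H\}=\E(VH)<\infty$ and (A2) we get $\E H<\infty$.

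For each of the six values of $(V,\mathcal D)$, the quantity $D_{k,*}$ is a smooth function of the probabilities $\rho_{j(1)}$ and of $\lambda_1,\lambda_2,1/\pi$. These arguments stay in a compact set on which the denominator of (\ref{tilt}) is positive. By the chain rule,
\[
|D_{k,*}|\le C,\qquad|\dot D_{k,*}|\le C(1+H/|X|).
\]
The product rule and the two bounds on $h_k$ now give
\[
|s|\le K,\quad|\dot s|\le C(1+K+H),\quad|G_{i\ell r,*}|\le C,\quad|\dot G_{i\ell r,*}|\le C(1+H_i+H_\ell+H_r).
\]
The remaining component $Vu$ is covered by (A3).
\end{proof}

\section{Averages over triplets}\label{app:C}

\begin{lemma}\label{lem:C}
If $\E|f|<\infty$, then $\U f\to\E f$ in probability. If $\E f=0$ and $\E|f|^2<\infty$, then, with $f_j(o)=\E(f_{123}\mid O_j=o)$,
\[
\U f=\frac1n\sum_{i=1}^n(f_1+f_2+f_3)(O_i)+O_p(n^{-1}).
\]
\end{lemma}

\begin{proof}
It is enough to treat scalar $f$. For the second claim, put
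\[
R_{i\ell r}=f_{i\ell r}-f_1(O_i)-f_2(O_\ell)-f_3(O_r).
\]
This has mean zero given any single observation, so two such terms are uncorrelated unless they share at least two indices. A given triplet shares two or more indices with at most $18n$ ordered triplets. Hence
\[
\E(\U R)^2\le\frac{18\,\E R^2}{(n-1)(n-2)},
\]
which proves the claim. It also shows that $\E|\U g-\E g|\to0$ for every bounded $g$. The first claim follows by taking $g$ to be a truncation of $f$ in
\[
\E|\U f-\E f|\le\E|\U g-\E g|+2\E|f-g|.\qedhere
\]
\end{proof}

\end{document}
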